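# Dimension reduction by heteroscedasticity in varying coefficient quantile regression

Claude

*Autonomous unpublished manuscript*

**Summary** The benchmark rate for a structured regression model whose components have $d$ arguments and smoothness $\beta$ is $n^{-\beta/(2\beta+d)}$. We show that heteroscedasticity can lower the dimension in this rate. Suppose that $\beta\ge1$ and that the error scale behaves like $|s(x)|^\gamma$, where $1/2<\gamma\le1$ and $s$ is unknown but sufficiently regular. If the zero set of $s$ meets every slice of the design in a non-degenerate way, then $d$ can be replaced by $d+1-2\gamma$ in the $L^1$ rate, up to a factor $n^{o(1)}$. For varying coefficient models with $\gamma=1$, this is the parametric exponent, even for Lipschitz coefficients. For additive and interaction models, the exponent cannot be improved under these conditions. We also give conditions under which the optimal rate is faster than $n^{-1/2}$. All upper bounds are attained by one distribution-free confidence set, which uses the smoothness class but not $s$ or $\gamma$.

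**Keywords:** Dimensionality reduction principle, Heteroscedasticity, Minimax rate, Quantile regression, Sign tests, Varying coefficient models.

## 1. INTRODUCTION

Structured models are the standard remedy for the curse of dimensionality. According to the principle of Stone (1985, 1994), a regression function built from components with $d$ arguments can be estimated at the $d$-dimensional rate. The varying coefficient models of Hastie and Tibshirani (1993) have $d=1$. For quantile regression, the univariate rate was obtained by Honda (2004) and Kim (2007) with one smoothing variable, and by Horowitz and Lee (2005) and Lee et al. (2010) in additive models. Lee et al. (2014) obtained it for two backfitting estimators in the fully flexible model of Lee et al. (2012).

Heteroscedasticity is a main reason for using quantile regression, but in this theory it affects only constants. This is because the conditional error density is assumed to be bounded, and that assumption is restrictive. If the scale function itself has varying coefficient form, then it is affine in each covariate that acts only as a multiplier. It must therefore change sign whenever it depends on such a covariate with support $\mathbb R$. This happens in the simulation design of Lee et al. (2014), where the error is $(X_1e^{-X_3}+X_2/2)U$ with normal $X_1$, $X_2$ and $U$.

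In this paper, we study the optimal rate when the scale vanishes, or nearly vanishes, on a hypersurface. Let $\mathcal X\subset\mathbb R^D$ be a compact box. We assume that $P(Y\le m(x)\mid X=x)=\alpha$ for a fixed $\alpha\in(0,1)$, where
$$
m(x)=\sum_{J\in\mathcal J}a_J(x)^\top f_J(x_J),\qquad x\in\mathcal X. \tag{1.1}
$$
Here, $\mathcal J$ is a known family of non-empty subsets of $\{1,\dots,D\}$, and $d$ is their largest size. The entries of the known vector $a_J$ are non-zero polynomials in the remaining variables $x_{-J}$, affine in each variable. The model of Lee et al. (2014), with continuous covariates, is the case where $d=1$ and these entries are covariates or constants. The choice $a_J\equiv1$ gives additive and interaction models. The errors have scale
$$
\sigma(x)=(|s(x)|+\eta)^\gamma,\qquad 1/2<\gamma\le1,\quad 0\le\eta\le1, \tag{1.2}
$$
with $s$, $\gamma$ and $\eta$ unknown. The floor $\eta$ may depend on $n$. An ordinary sign change corresponds to $\gamma=1$ and $\eta=0$.

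In an unstructured model, zeros of $s$ do not improve the global rate. Our main result, Theorem 3.1, shows that they do in the model (1.1). For $\eta=0$, under regularity and non-degeneracy conditions on $s$, the dimension drops by $2\gamma-1$. To see why, consider
$$
Y=f_1(X_1)+f_2(X_2)+(X_1-X_2)U \tag{1.3}
$$
on the unit square. Exact knowledge of $m$ on the diagonal does not identify the components, because $(f_1+\phi,f_2-\phi)$ gives the same values there. However, a square of side $t$ at distance $t$ from the diagonal contains about $nt^2$ observations with errors of size $t$. Its level is therefore measured with standard error $n^{-1/2}$, whatever $t$ is. Neighbouring squares reveal the increments of $f_1$ and $f_2$ at scale $t$. Thus, each scale of a component can be read off at its own distance from the zero set. We carry this out without knowing where the zero set lies, and without symmetry of the errors or continuity of their density.

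Theorem 3.2 treats the case where the zero set does identify the components, and Theorem 3.3 gives lower bounds. In the simulation design of Lee et al. (2014), at the median and over a class of twice differentiable coefficients, the optimal exponent for one coefficient function turns out to be $2/3$ rather than $2/5$.

The closest earlier work that we know is Baby et al. (2023). For a Gaussian linear model in $p$ dimensions with a linear scale function, they obtain a squared error of order $1/n+(p/n)^2$, up to logarithms. Theorem 3.2 is a non-parametric quantile counterpart of that result. Its exponent also has the form familiar from irregular error distributions; see Jirak et al. (2014), and Knight (1998) for the parametric case. Gains in constants from efficient weighting are classical (Newey and Powell, 1990). We know of no precedent for the rate in Theorem 3.1, even for Gaussian errors.

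Section 2 describes the method, Section 3 states the theory and Section 4 gives examples. Proofs are in the Appendix.

## 2. SIGN TEST METHOD

Fix $\beta\ge1$ and $L>0$. Let $\mathcal F$ be the set of functions (1.1) for which all entries of all $f_J$ lie in the Hölder ball of order $\beta$ and radius $L$. For $\beta=1$, this means bounded Lipschitz functions. We observe i.i.d. pairs $(X^i,Y^i)$, $1\le i\le n$, and use those with $X^i\in\mathcal X$. We write $\|\cdot\|_1$ for the norm of $L^1(\mathcal X)$ and $|A|$ for Lebesgue measure.

We retain a function if about a fraction $\alpha$ of the responses lie below it on every set that has a short description. Inverting sign tests is a known idea; see Dümbgen and Johns (2004), Chernozhukov et al. (2009) and the related regression depth of Rousseeuw and Hubert (1999).

Divide the $j$th side of $\mathcal X$ into $2^{i_j}$ equal intervals, where $i_j\ge0$. A *patch function* is a function that is a polynomial on each cell of such a grid, written in coordinates that map the cell to the unit cube. Let $\mathcal D$ consist of the finite sums of patch functions with dyadic rational coefficients. Encode $\phi\in\mathcal D$ in a prefix-free binary code by listing the grid, degree, precision and coefficients of each summand. Let $w(\phi)$ be the code length, so that $\sum_\phi e^{-w(\phi)}\le1$.

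We use one property of this code. Consider a sum of boundedly many patch functions with bounded degrees and coefficients, and $Q$ cells in all. For $\tau\le1/2$, rounding the coefficients gives a $\phi\in\mathcal D$ within uniform distance $\tau$ of this sum, with
$$
w(\phi)\le CQ\log(1/\tau). \tag{2.1}
$$

A *test set* is a subset of $\mathcal X$ of the form $B=\{\phi_1>0,\phi_2>0,\phi_3>0\}$ with $\phi_j\in\mathcal D$. Its weight is $w(B)=\sum_jw(\phi_j)$. Let $N(B)$ be the number of $X^i$ in $B$, and put
$$
S(f,B)=\sum_{i:\,X^i\in B}\big(I(Y^i\le f(X^i))-\alpha\big).
$$
Define
$$
\mathcal C_n=\Big\{f\in\mathcal F:\ |S(f,B)|\le\sqrt{N(B)(w(B)+\log n)}\ \text{ for all test sets }B\Big\}.
$$
For $m\in\mathcal F$, Hoeffding's inequality, applied conditionally on the covariates, gives
$$
P(m\notin\mathcal C_n)\le\sum_B2e^{-2w(B)-2\log n}\le2n^{-2}. \tag{2.2}
$$
This uses only the quantile restriction.

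The estimator $\hat m$ is any element of $\mathcal C_n$, or zero if $\mathcal C_n$ is empty. A universally measurable choice exists by the Jankov–von Neumann theorem. The method serves to determine which rates are attainable; we do not give an efficient algorithm for it.

For $d=1$, bounds on $m$ carry over to the coefficient functions if the entries of each $a_k$ are linearly independent. Indeed, let $\Delta=\sum_ka_k^\top g_k$, and let $P_k$ be the least squares projection onto functions that are affine in $x_k$. It is bounded on $L^1$, and $(\mathrm{Id}-P_k)\Delta=a_k^\top(\mathrm{Id}-P_k)g_k$. Hence, $\int|(\mathrm{Id}-P_k)g_k|\le C\|\Delta\|_1$. The affine parts form a finite-dimensional space, so they obey the same bound under identifying constraints such as those of Lee et al. (2014).

## 3. ASYMPTOTIC THEORY

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $m$ or $\eta$. Let $F(\cdot\mid x)$ be the conditional distribution function of $\varepsilon=Y-m(X)$.

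**Assumption 3.1.** The function $m$ belongs to $\mathcal F$. On $\mathcal X$, the vector $X$ has a density between $c$ and $C$. For almost all $x\in\mathcal X$, we have $\sigma(x)>0$ and
$$
c\min(|e|/\sigma(x),1)\le|F(e\mid x)-\alpha|\le C|e|/\sigma(x),\qquad e\in\mathbb R.
$$

Thus, (1.2) specifies the scale only up to constants. Within these bounds, the shape of the error law may vary arbitrarily with $x$, and no moments are needed.

**Assumption 3.2 (with exponent $\rho$).** The function $s$ is bounded by $C$ and is Lipschitz with constant $C$. For $0<t\le1/2$, there is an $\tilde s\in\mathcal D$ with $\|\tilde s-s\|_\infty\le t$ and $w(\tilde s)\le Ct^{-\rho}\log(1/t)$.

By Taylor expansion and (2.1), this holds with $\rho=d'/\beta'$ if $s$ has the form (1.1) with components of $d'$ arguments and smoothness $\beta'\ge1$. In particular, an infinitely differentiable $s$ satisfies it for every $\rho>0$, without any structure.

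**Assumption 3.3.** There is a $t_*\in(0,1]$ such that, for all $0<t\le t_*$, all $J\in\mathcal J$ of size $d$ and all values $u$ of $x_J$,

(a) $\displaystyle\int I(|s(u,x_{-J})|\le t)\,dx_{-J}\le Ct$;

(b) the smallest eigenvalue of $\displaystyle\int I(2t\le|s(u,x_{-J})|\le3t)\,a_Ja_J^\top\,dx_{-J}$ is at least $ct$.

Part (b) is the eigenvalue condition of Lee et al. (2014), imposed near the zero set $Z=\{x\in\mathcal X:s(x)=0\}$. By the implicit function theorem and compactness, Assumption 3.3 holds if $s$ is continuously differentiable and, for each such $J$:

- the gradient of $s$ in $x_{-J}$ does not vanish on $Z$;
- for each $u$, the vectors $a_J(x)$ span the whole space as $x$ ranges over the points of $Z$ with $x_J=u$ and $x_{-J}$ interior.

Put
$$
r_n=\max\Big\{\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d+1-2\gamma)},\ \Big(\frac{\eta^{2\gamma-1}\log n}{n}\Big)^{\beta/(2\beta+d)}\Big\}.
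$$

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.3 hold with $\rho=d$. Then, for all large $n$, with probability at least $1-2/n$,*
$$
m\in\mathcal C_n\qquad\text{and}\qquad\sup_{f\in\mathcal C_n}\|f-m\|_1\le\ell_nr_n.
$$
*Here, $\ell_n=(\log n)^C$ if $\gamma<1$, and $\ell_n=\exp(C\sqrt{\log n})$ if $\gamma=1$.*

The gain does not require exact zeros of $\sigma$. For $\eta>0$, the factor $\eta^{2\gamma-1}$ is the order of the harmonic mean of $\sigma^2$ on $\mathcal X$. As $\eta$ decreases, the rate moves continuously from the classical one to the new one.

The last step of the proof also gives a bound without Assumptions 3.2 and 3.3. If $s$ is bounded and $|\{|s|\le t\}|\le Ct$, then Assumption 3.1 alone yields the classical rate, up to logarithms.

On the zero set itself, $m$ can be estimated faster. Let $\nu$ be a probability measure on $Z$ that gives mass at most $Ct^{D-1}$ to every ball of radius $t$. Normalized surface measure on a smooth piece of $Z$ is an example. Put
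$$
q_n=(\log n)\Big(\frac{\log n}{n}\Big)^{\gamma\beta/(\beta+\gamma d)}.
$$

**Assumption 3.4.** We have $d=1$. Under $\nu$, each smoothing variable $x_k$ has a density between $c$ and $C$ on its interval, and each pair of smoothing variables has a bounded density. The eigenvalues of $E_\nu(a_ka_k^\top\mid x_k)$ are at least $c$.

Under this assumption, let $\mathcal N\subset L^1(\mathcal X)$ be the space of functions (1.1) with integrable components that vanish $\nu$-almost everywhere.

**Theorem 3.2.** *Let $\eta=0$, and suppose that Assumptions 3.1 and 3.2 hold with $\rho=\gamma d/\beta$. For all large $n$, with probability at least $1-2/n$, we have $m\in\mathcal C_n$ and the following statements hold for all $f\in\mathcal C_n$.*

*(a) $\int|f-m|\,d\nu\le Cq_n$.*

*(b) If Assumption 3.4 holds, then $\|f-m\|_1\le C(q_n+\sqrt{(\log n)/n})$. If also $\mathcal N=\{0\}$, then $\|f-m\|_1\le Cq_n$. Here, $C$ may depend on $s$ and $\nu$.*

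For the lower bounds, let $X$ be uniform on $\mathcal X$, and let $\varepsilon=\sigma(X)(U-\Phi^{-1}(\alpha))$ with $U$ standard normal and independent of $X$. We take $s$ bounded and $\sigma>0$ almost everywhere, so that Assumption 3.1 holds. Define
$$
R_n=\inf_{\tilde m}\sup_{m\in\mathcal F}E\|\tilde m-m\|_1,
$$
where the estimators $\tilde m$ may use $\sigma$.

**Theorem 3.3.** *The following statements hold for all large $n$.*

*(a) If Assumption 3.3(a) holds for one $J$ of size $d$, then*
$$
R_n\ge c\,n^{-\gamma\beta/(\beta+\gamma d)}+c\,(\eta^{2\gamma-1}/n)^{\beta/(2\beta+d)}.
$$

*(b) Let $\mathcal X=[0,1]^D$. Suppose that $\mathcal J$ contains $\{1,\dots,d\}$ and $\{1,\dots,d-1,d+1\}$, and that their multiplier vectors have a common entry. If*
$$
|s(x)|\ge c\,|\sin\pi(x_1+\dots+x_d-x_{d+1})|, \tag{3.1}
$$
*then $R_n\ge c\,n^{-\beta/(2\beta+d+1-2\gamma)}$. If also $d=\gamma=1$, then $R_n\ge c\sqrt{(\log n)/n}$.*

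*(c) Let $J\in\mathcal J$ have size $d$. Suppose that there is a smooth vector function $v$ on a cube of values of $x_J$ such that $a_J^\top v(x_J)$ is not identically zero, and is bounded in absolute value by $C|s(x)|$, for $x_J$ in that cube. Then, $R_n\ge c\,n^{-\beta/(2\beta+d)}$.*

*(d) If $s$ is a non-zero function that is a multiple of a member of $\mathcal F$, then $R_n\ge c\,n^{-1/2}$.*

Consider the model with all interactions of order $d<D$, and let $s$ be the sine function in (3.1). Assumptions 3.2 and 3.3 hold, because fixing $d$ coordinates leaves one of the first $d+1$ free. Parts (a) and (b) then show that $r_n$ is the minimax rate up to $n^{o(1)}$, uniformly in $\eta$. For $d=\gamma=1$ and $\eta=0$, we obtain
$$
c\sqrt{\log n}\le\sqrt n\,R_n\le\exp(C\sqrt{\log n}).
$$
An unbounded factor is therefore necessary, but we do not determine its order.

Part (c) shows that a condition such as Assumption 3.3(b) is needed. It applies, in particular, to the unstructured model $d=D$ with continuous $s\not\equiv0$. Under Assumption 3.3(a), parts (a) and (d) show that Theorem 3.2(b) is sharp up to logarithms, both when $\mathcal N=\{0\}$ and when $s$ is a multiple of a member of $\mathcal F$.

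## 4. EXAMPLES

Table 1 lists minimax exponents for $\alpha=1/2$, uniform covariates on a unit cube and standard normal $U$. An exponent $\kappa$ means that $R_n=n^{-\kappa+o(1)}$.

**Table 1.** Minimax exponents for $\beta\ge1$.

| Median function | Error | Exponent |
|---|---|---|
| $f_1(x_1)+f_2(x_2)$ | $U$ | $\beta/(2\beta+1)$ |
| $f_1(x_1)+f_2(x_2)$ | $(x_1-x_2)U$ | $1/2$ |
| $f_1(x_1)+f_2(x_2)+f_3(x_3)$ | $(x_1+x_2+x_3-3/2)U$ | $1/2$ |
| $x_3f_1(x_1)+x_4f_2(x_2)$ | $(x_3+x_4-1)U$ | $\beta/(\beta+1)$ |

The first row is classical. The next two follow from Theorem 3.1 and Theorem 3.3(d). In the last row, let $(x_1,x_2,x_3)$ be uniform under $\nu$, with $x_4=1-x_3$. The identity $x_3f_1(x_1)+(1-x_3)f_2(x_2)=0$ forces $f_1=f_2=0$. Hence, $\mathcal N=\{0\}$, and Theorems 3.2(b) and 3.3(a) apply.

We now return to the simulation design of Lee et al. (2014), which has the form
$$
Y=X_1f_{13}(X_3)+X_2\big(f_{23}(X_3)+f_{24}(X_4)\big)+s(X)U,\qquad s(x)=x_1e^{-x_3}+x_2/2.
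$$
Here, $(X_1,X_2)$ is centred normal and independent of $(X_3,X_4)\in[0,1]^2$, and we normalize by $\int f_{24}=0$. The conditional $\alpha$-quantile of the error is $|s(x)|\Phi^{-1}(\alpha)$, so the varying coefficient form is valid only at the median. We take $\alpha=1/2$, $\beta=2$ and $\mathcal X=[-3,3]^2\times[0,1]^2$.

Under $\nu$, let $(x_2,x_3,x_4)$ be uniform on $[1,2]\times[0,1]^2$, with $x_1=-x_2e^{x_3}/2$. Write $g_{jk}=\hat f_{jk}-f_{jk}$. On the support of $\nu$,
$$
\hat m-m=x_2\big(g_{24}(x_4)+g_{23}(x_3)-e^{x_3}g_{13}(x_3)/2\big).
$$
Because $g_{24}$ is centred, $\int|g_{24}|\le2\int|g_{24}+b|$ for every constant $b$. Theorem 3.2(a) therefore gives
$$
E\int|\hat f_{24}-f_{24}|\le Cn^{-2/3}(\log n)^{5/3}.
$$

The proof of Theorem 3.3(a) gives the lower bound $cn^{-2/3}$ for $f_{24}$. It applies to the full Gaussian design, because $s(X)/X_2$ has a bounded conditional density given $(X_3,X_4)$. In contrast, the proof of Theorem 3.3(c), with $v(u)=(e^{-u},1/2)^\top$, gives the lower bound $cn^{-2/5}$ for $f_{13}$ and $f_{23}$. Thus, equally smooth coefficients of one model have different optimal exponents.

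## REFERENCES

Baby, D., A. Das, D. Nagaraj and P. Netrapalli (2023). Near optimal heteroscedastic regression with symbiotic learning. arXiv:2306.14288.

Chernozhukov, V., C. Hansen and M. Jansson (2009). Finite sample inference for quantile regression models. *Journal of Econometrics* 152, 93–103.

Dümbgen, L. and R. B. Johns (2004). Confidence bands for isotonic median curves using sign tests. *Journal of Computational and Graphical Statistics* 13, 519–33.

Gordon, W. J. (1971). Blending-function methods of bivariate and multivariate interpolation and approximation. *SIAM Journal on Numerical Analysis* 8, 158–77.

Hastie, T. J. and R. J. Tibshirani (1993). Varying-coefficient models. *Journal of the Royal Statistical Society, Series B* 55, 757–96.

Honda, T. (2004). Quantile regression in varying coefficient models. *Journal of Statistical Planning and Inference* 121, 113–25.

Horowitz, J. and S. Lee (2005). Nonparametric estimation of an additive quantile regression model. *Journal of the American Statistical Association* 100, 1238–49.

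Jirak, M., A. Meister and M. Reiß (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Annals of Statistics* 42, 1970–2002.

Kim, M-O. (2007). Quantile regression with varying coefficients. *Annals of Statistics* 35, 92–108.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26, 755–70.

Kolmogorov, A. N. and V. M. Tikhomirov (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *American Mathematical Society Translations, Series 2* 17, 277–364.

Lee, Y. K., E. Mammen and B. U. Park (2010). Backfitting and smooth backfitting for additive quantile models. *Annals of Statistics* 38, 2857–83.

Lee, Y. K., E. Mammen and B. U. Park (2012). Flexible generalized varying coefficient regression models. *Annals of Statistics* 40, 1906–33.

Lee, Y. K., E. Mammen and B. U. Park (2014). Backfitting and smooth backfitting in varying coefficient quantile regression. *Econometrics Journal* 17, S20–38.

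Newey, W. K. and J. L. Powell (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. *Econometric Theory* 6, 295–317.

Rousseeuw, P. J. and M. Hubert (1999). Regression depth. *Journal of the American Statistical Association* 94, 388–402.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Annals of Statistics* 13, 689–705.

Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Annals of Statistics* 22, 118–71.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

## APPENDIX: PROOFS OF RESULTS

We write $\lesssim$ for an inequality up to a constant, and call a number *dyadic* if it is an integer power of two. The upper bounds use Lemmas A.1 and A.2, which are proved at the end, through the following reduction.

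Given $h\in[1/n,1/2]$, put $\delta=h^\beta$. The class $\mathcal F$ has a $\delta$-net in the uniform norm with at most $\exp(Ch^{-d})$ centres, all in $\mathcal F$ (Kolmogorov and Tikhomirov, 1961). Call a centre $f^\circ$ *active* if it is within $\delta$ of some $f\in\mathcal C_n$. For each centre, $\Delta=f^\circ-m$ is non-random, bounded and Lipschitz, with uniform constants.

A pair $(A,g)$ with $A\subset\mathcal X$ and $g\in\mathcal D$ has *cost* $W\ge\log n$ if each of $A\cap\{g>0\}$ and $A\cap\{g<0\}$ is a union of at most two disjoint test sets of weight at most $W$. For such a pair and an active centre, Lemma A.1 gives
$$
\int_A\min\Big(\frac{|\Delta|}{\sigma},1\Big)\lesssim\int_{A_0}\min\Big(\frac{|\Delta|+\delta}{\sigma},1\Big)+\sqrt{\frac{|A|W}{n}}+\frac{W+z}{n}, \tag{A.1}
$$
where $A_0=\{x\in A:g\Delta\le0\text{ or }|\Delta|\le2\delta\}$. Note that
$$
|\Delta|\le|\Delta-\lambda g|+2\delta\quad\text{on }A_0,\text{ for every }\lambda\ge0. \tag{A.2}
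$$

We use at most $C\log n$ non-random pairs for each centre, and take $z=C_0h^{-d}\log n$ with $C_0$ large. By (2.2) and a union bound, with probability at least $1-2/n$, we have $m\in\mathcal C_n$ and all these inequalities hold for all active centres. We work on this event. It then suffices to bound $\Delta$ for an active centre.

Piecewise Taylor expansion and (2.1) give a function $g^\circ\in\mathcal D$ with
$$
\|g^\circ-\Delta\|_\infty\le\delta,\qquad w(g^\circ)\lesssim z.
$$

**Proof of Theorem 3.1:** Take $h=r_n^{1/\beta}$, so that $\delta=r_n$ and
$$
h^{2\beta+d}=\max(h,\eta)^{2\gamma-1}(\log n)/n.
$$
Let $t_0$ be the smallest dyadic number that is at least $\max(h,\eta)$. Then,
$$
z/n\asymp\delta^2t_0^{1-2\gamma},\qquad\delta\le h\le t_0\le1. \tag{A.3}
$$
Let $t_1$ be the largest dyadic number not exceeding $t_*/5$, and suppose first that $t_0\le t_1$. Define the error at distance $t$ from the zero set by
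$$
E(t)=\frac1t\int_{\{3t/2<|s|<7t/2\}}\min(|\Delta|,t^\gamma)\,dx. \tag{A.4}
$$

For dyadic $t\in[t_0,t_1]$, choose $\tilde s\in\mathcal D$ within $t/2$ of $s$, as in Assumption 3.2. Because $t\ge h$,
$$
w(\tilde s)\lesssim t^{-d}\log n\lesssim(h/t)z.
$$
The set $A_t=\{t<|\tilde s|<4t\}$ contains the domain of integration in (A.4), and is contained in $\{t/2<|s|<5t\}$. Hence, $|A_t|\lesssim t$ by Assumption 3.3(a). Also, $\sigma\asymp t^\gamma$ on $A_t$, because $\eta\le t$.

Suppose that $(A_t,g)$ has cost $W\lesssim z$. Multiply (A.1) by $t^{\gamma-1}$ and use (A.2). By (A.3),
$$
t^{\gamma-1}z/n\lesssim\delta^2t_0^{-\gamma}\le\delta.
$$
We thus obtain
$$
E(t)\lesssim\frac1t\int_{A_t}|\Delta-g|+\delta+\delta\Big(\frac t{t_0}\Big)^{\gamma-1/2}\sqrt{\frac Wz}. \tag{A.5}
$$
The choice $t=t_0$ and $g=g^\circ$ gives $E(t_0)\lesssim\delta$.

We next move away from the zero set. Let $t_0\le t\le t'\le t_1$ be dyadic, and let $g$ be the function given by Lemma A.2 at scale $t$. The pair $(A_{t'},g)$ has cost
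$$
W\lesssim(h/t)z\le(t_0/t)z.
$$
Lemma A.2 and Assumption 3.3(a) imply that
$$
\frac1{t'}\int_{A_{t'}}|\Delta-g|\lesssim\delta+\sum_J\int H_J\lesssim\delta+E(t).
$$
Therefore, (A.5) at $t'$ yields
$$
E(t')\le C\Big\{E(t)+\delta+\delta\Big(\frac{t'}{t_0}\Big)^{\gamma-1/2}\Big(\frac t{t_0}\Big)^{-1/2}\Big\}. \tag{A.6}
$$

We iterate (A.6) along the scales $\min(2^{k_j}t_0,t_1)$, starting from $k_0=0$.

- If $\gamma<1$, put $k_{j+1}=\lfloor k_j/(2\gamma-1)\rfloor+1$. The last term in braces is then at most $2\delta$. The $k_j$ grow geometrically, so $t_1$ is reached in $O(\log\log n)$ steps.
- If $\gamma=1$, put $k_j=j\lceil\sqrt{\log n}\rceil$. That term is then at most $\delta\exp(C\sqrt{\log n})$, and there are $O(\sqrt{\log n})$ steps.

In both cases, $E(t_1)\le\ell_n\delta$.

Finally, apply (A.1) with $A=\mathcal X$ and with $g$ from Lemma A.2 at scale $t_1$. By (A.3), $W/n\lesssim t_0z/n\lesssim\delta^2$ and $z/n\lesssim\delta$. The left-hand side is at least $c\|\Delta\|_1$, because $\Delta$ and $\sigma$ are bounded. Assumption 3.3(a) gives $|\{|s|\le1/n\}|\lesssim1/n$. Summing over dyadic ranges of $|s|$, it also gives
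$$
\sup_u\int I(|s|>1/n)\,\sigma^{-1}\,dx_{-J}\lesssim\log n,\qquad|J|=d.
$$
With (A.2) and Lemma A.2, we conclude that
$$
\|\Delta\|_1\lesssim(E(t_1)+\delta)\log n.
$$
If $t_0>t_1$, then $z/n\lesssim\delta^2$, and this last step alone, with $g=g^\circ$, gives $\|\Delta\|_1\lesssim\delta\log n$. Enlarging the constant in $\ell_n$ completes the proof. $\square$

**Proof of Theorem 3.2:** (a) Define $h$ by $h^{\beta/\gamma+d}=(\log n)/n$. Let $t_0$ be the smallest dyadic number that is at least $\delta^{1/\gamma}$. Then, $z/n\asymp t_0$ and $q_n=\delta\log n$. Assumption 3.2 gives an $\tilde s$ within $t_0$ of $s$ with $w(\tilde s)\lesssim z$.

For dyadic $t\in[t_0,1]$, choose a dyadic $\tau\in[3t^\gamma,6t^\gamma]$, and put
$$
A=\{|\tilde s|<4t,\ |g^\circ|>\tau\}.
$$
The pair $(A,g^\circ)$ has cost $W\lesssim z$. On $A$, we have $g^\circ\Delta>0$, $|\Delta|>2t^\gamma\ge2\delta$ and $\sigma\lesssim t^\gamma$. Thus, $A_0$ is empty, and (A.1) gives $|A|\lesssim\sqrt{|A|t_0}+t_0$. Consequently,
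$$
\big|\{|s|\le t,\ |\Delta|>7t^\gamma\}\big|\le|A|\lesssim t_0. \tag{A.7}
$$

Let $G=\{x\in Z:|\Delta(x)|>8t^\gamma\}$, and let $G'$ be its $c_1t$-neighbourhood in $\mathcal X$. For a small constant $c_1$, the Lipschitz bounds and $t\le t^\gamma$ show that $G'$ lies in the set on the left of (A.7). With $B(x,r)$ denoting a ball, Fubini's theorem gives
$$
t^D\nu(G)\lesssim\int_G|B(y,c_1t)\cap\mathcal X|\,d\nu(y)\le\int_{G'}\nu(B(x,c_1t))\,dx\lesssim t^{D-1}t_0.
$$
Hence, $\nu(|\Delta|>8t^\gamma)\lesssim t_0/t$. Summing over dyadic $t\in[t_0,1]$, we find
$$
\int|\Delta|\,d\nu\lesssim t_0^\gamma+\sum_tt^{\gamma-1}t_0\lesssim q_n.
$$

(b) For a tuple $\mathbf g=(g_k)$ of integrable components, put $M\mathbf g=\sum_ka_k^\top g_k$. As in smooth backfitting, write
$$
E_\nu(a_ka_k^\top\mid x_k)^{-1}E_\nu(a_k\,M\mathbf g\mid x_k)=g_k+(K\mathbf g)_k.
$$
By Assumption 3.4, $K$ is an integral operator with bounded kernels, and
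$$
\|(\mathrm{Id}+K)\mathbf g\|_{L^1}\lesssim\int|M\mathbf g|\,d\nu.
$$
The operator $K$ maps $L^1$ boundedly into $L^\infty$ and is Hilbert–Schmidt on $L^2$. Thus, $K^2$ is compact on $L^1$, and $\mathrm{Id}+K$ has closed range and a finite-dimensional kernel.

An element $\mathbf g$ of this kernel is bounded, and it satisfies
$$
\int(M\mathbf g)^2d\nu=\sum_kE_\nu\big(g_k^\top E_\nu(a_k\,M\mathbf g\mid x_k)\big)=0.
$$
Conversely, $M\mathbf g=0$ $\nu$-almost everywhere implies that $\mathbf g$ is in the kernel. Therefore, $\mathcal N$ is the image of the kernel under $M$, and is finite-dimensional. By the closed range and part (a), there is a non-random $\phi\in\mathcal N$ with $\|\Delta-\phi\|_1\lesssim q_n$. This proves the claim when $\mathcal N=\{0\}$.

Otherwise, recall that $|Z|=0$. Because $\mathcal N$ is finite-dimensional, we can fix a set $A=\{|\tilde s|>t\}$, with $\tilde s\in\mathcal D$ and dyadic $t$ not depending on $n$, such that $\sigma\ge c$ on $A$ and $\int_A|\psi|\ge\|\psi\|_1/2$ for all $\psi\in\mathcal N$. By (A.1) and (A.2), there is a $C_1$, not depending on $g$, such that
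$$
\int_A|\Delta|\le C_1\Big(\|\Delta-\lambda g\|_1+\delta+\sqrt{W/n}+(W+z)/n\Big).
$$
Fix a finite subset of $\mathcal D$ that approximates the unit sphere of $\mathcal N$ within $1/(4C_1)$ in $L^1$. Take $\lambda=\|\phi\|_1$, and take $g$ in this subset with $\|\phi-\lambda g\|_1\le\lambda/(4C_1)$. Then, $W\lesssim\log n$ and $z/n\lesssim\delta$, so that
$$
\lambda/2\le\lambda/4+C\big(q_n+\sqrt{(\log n)/n}\big).
$$
This bounds $\|\phi\|_1$, and hence $\|\Delta\|_1$. $\square$

**Proof of Theorem 3.3:** We use two standard facts (Tsybakov, 2009, Theorems 2.12 and 2.5).

- If neighbouring hypotheses of a hypercube have squared Hellinger distance at most one, then the minimax Hamming risk is at least a constant times the dimension of the cube.
- If $M+1\ge3$ hypotheses are $r$-separated, and their Kullback–Leibler divergences to one of them are at most $(\log M)/10$, then the minimax risk is at least $cr$.

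Two normal laws with variance $\sigma^2$ and means differing by $\Delta$ have divergence $\Delta^2/(2\sigma^2)$, and squared Hellinger distance at most $C\min(\Delta^2/\sigma^2,1)$.

Take disjoint cubes $Q$ of side $h$ in the range of $x_J$, their number being of order $h^{-d}$. Let $b_Q$ be rescaled copies of a fixed smooth non-zero function, supported inside $Q$ and integrating to zero in the last argument. With $\delta=c_1h^\beta$ and $c_1$ small, put
$$
\phi_\omega=\delta\sum_Q\omega_Qb_Q,\qquad\omega_Q\in\{0,1\}.
$$

(a) Let $a$ be an entry of $a_J$, and let $m_\omega=a\,\phi_\omega(x_J)\in\mathcal F$. Changing one $\omega_Q$ changes $m_\omega$ by order $\delta h^d$ in $L^1$, on a set that is disjoint from those of the other cubes. By Assumption 3.3(a) and $2\gamma>1$, the squared Hellinger distance between the two sample laws is at most
$$
Cnh^d\sup_u\int\min(\delta^2/\sigma^2,1)\,dx_{-J}\lesssim nh^d\min(\delta^{1/\gamma},\delta^2\eta^{1-2\gamma}).
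$$
Choose $h$ so that either of these two bounds is a small constant. The first fact gives $R_n\gtrsim\delta$, and the two choices give the two terms.

(b) Let $a$ be the common entry. It does not depend on $x_1,\dots,x_{d+1}$. Put
$$
x'=(x_1,\dots,x_{d-1}),\qquad y=x_{d+1}-x_1-\dots-x_{d-1}\pmod 1.
$$
Then, $(x',x_d,y)$ is uniformly distributed. Extend $\phi_\omega$ periodically in its last argument, and define
$$
m_\omega(x)=a(x)\big(\phi_\omega(x',x_d)-\phi_\omega(x',y)\big)\in\mathcal F.
$$
Integration over $y$ and Jensen's inequality give
$$
\|m_\omega-m_{\omega'}\|_1\gtrsim\int|\phi_\omega-\phi_{\omega'}|.
$$
The Varshamov–Gilbert bound thus provides $\exp(ch^{-d})$ hypotheses, including zero, that are $c\delta$-separated.

Let $\xi$ be the distance from $x_d-y$ to the nearest integer. Then, $|m_\omega|\lesssim\delta\min(1,\xi/h)$, while $\sigma\gtrsim\xi^\gamma$ by (3.1). The divergence to the zero hypothesis is therefore at most
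$$
Cn\delta^2\int_0^{1/2}\min(1,\xi^2/h^2)\,\xi^{-2\gamma}\,d\xi\lesssim n\delta^2h^{1-2\gamma}.
$$
With $h^{2\beta+d+1-2\gamma}=1/n$ and $c_1$ small, the second fact gives $R_n\gtrsim\delta$.

Now let $d=\gamma=1$ and $k_n=\lfloor n^{1/(4\beta+8)}\rfloor$. Let $b(x)$ be the vector with entries
$$
a(x)(\cos2\pi kx_1-\cos2\pi kx_2),\qquad1\le k\le k_n.
$$
Take $m=\theta^\top b$ with prior $\theta\sim N(0,\Sigma_0)$, where $\Sigma_0=\mathrm{diag}(1/(nk))$. By (3.1) and Parseval's identity,
$$
E\frac{(\theta^\top b(X))^2}{\sigma^2(X)}\lesssim\sum_k\theta_k^2\int_0^1\frac{\sin^2\pi k\xi}{\sin^2\pi\xi}\,d\xi=\sum_kk\theta_k^2
$$
for every fixed $\theta$. The posterior is normal, with covariance
$$
\Sigma=\Big(\Sigma_0^{-1}+\sum_ib(X^i)b(X^i)^\top/\sigma^2(X^i)\Big)^{-1}\le\Sigma_0.
$$
Convexity of matrix inversion gives $E\Sigma\ge c\Sigma_0$. The Bayes risk for absolute error at $x$ is therefore at least
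$$
cE\sqrt{b^\top\Sigma b}\ge c\,\frac{E(b^\top\Sigma b)}{\sqrt{b^\top\Sigma_0b}}\gtrsim\sqrt{b^\top\Sigma_0b}.
$$
The function $b^\top\Sigma_0b$ is at most $C(\log n)/n$, and its integral is at least $c(\log n)/n$. Hence, the integrated Bayes risk is at least $c\sqrt{(\log n)/n}$.

The Hölder norms of the components are at most $Cn^{1/4}\max_k|\theta_k|$. Thus, $m\notin\mathcal F$ has prior probability at most $2k_n\exp(-c\sqrt n)$. Estimators may be truncated at the uniform bound of $\mathcal F$, so this event contributes $o(1/n)$ to the Bayes risk. The bound on $R_n$ follows.

(c) Repeat the proof of (a), with $a$ replaced by $a_J^\top v(x_J)$. Place the cubes $Q$ in a fixed subcube on which $\int|a_J^\top v|\,dx_{-J}\ge c$. Because $|a_J^\top v|\lesssim\sigma$, the Hellinger bound becomes $Cnh^d\delta^2$. Take $h=n^{-1/(2\beta+d)}$.

(d) For small $c_1$, the functions $0$ and $c_1n^{-1/2}s$ lie in $\mathcal F$. Their sample laws have squared Hellinger distance at most one, because $|s|\lesssim\sigma$. The first fact gives the claim. $\square$

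**Lemma A.1.** *Suppose that Assumption 3.1 holds. Fix a centre $f^\circ$, a non-random pair $(A,g)$ of cost $W$, and $z>0$. Outside an event of probability at most $3e^{-z}$, (A.1) holds whenever $m\in\mathcal C_n$ and $f^\circ$ is active.*

**Proof:** Let $N_+$ count the observations for which $X\in A\setminus A_0$ and
$$
0<\varepsilon\le\Delta(X)/2\qquad\text{or}\qquad\Delta(X)/2<\varepsilon\le0.
$$
Let $N_-$ count those for which $X\in A_0$ and $|\varepsilon|\le|\Delta(X)|+\delta$.

Take $f\in\mathcal C_n$ within $\delta$ of $f^\circ$. On $A\setminus A_0$, the function $f-m$ has the sign of $g$, and $|f-m|\ge|\Delta|/2$. On $A_0$, we have $|f-m|\le|\Delta|+\delta$. Hence,
$$
N_+-N_-\le\sum_{i:\,X^i\in A}\operatorname{sign}g(X^i)\,\big(I(Y^i\le f(X^i))-I(Y^i\le m(X^i))\big).
$$
The right-hand side is a sum of at most four terms $\pm(S(f,B)-S(m,B))$, with test sets $B\subset A$ of weight at most $W$. If $m\in\mathcal C_n$, it is at most $C\sqrt{N(A)W}$.

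The counts $N_+$, $N_-$ and $N(A)$ are binomial and do not depend on $f$. By Bernstein's inequality, outside an event of probability $3e^{-z}$,
$$
N_+\ge EN_+/2-Cz,\qquad N_-\le2EN_-+Cz,\qquad N(A)\le C(n|A|+z).
$$
Assumption 3.1 gives
$$
EN_+\gtrsim n\int_{A\setminus A_0}\min\Big(\frac{|\Delta|}\sigma,1\Big),\qquad EN_-\lesssim n\int_{A_0}\min\Big(\frac{|\Delta|+\delta}\sigma,1\Big).
$$
Combine these bounds, use $\sqrt{zW}\le z+W$, and add the integral over $A_0$ to both sides. $\square$

**Lemma A.2.** *Suppose that $s$ is Lipschitz and that Assumption 3.3(b) holds. Let $\Delta$ be the difference of two members of $\mathcal F$, let $h\le1/2$ and $h\le t\le t_*$, and define $E(t)$ by (A.4). Then, there are $g\in\mathcal D$ and functions $H_J\ge0$, for $J\in\mathcal J$ of size $d$, such that*
$$
w(g)\lesssim t^{-1}h^{1-d}\log(1/h),\qquad|\Delta-g|\le h^\beta+\sum_JH_J(x_J),\qquad\sum_J\int H_J\lesssim E(t).
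$$

**Proof:** Write $\Delta=\sum_Ja_J^\top g_J$, where the entries of $g_J$ have Hölder norm at most $2L$. Take a grid as in Section 2 with mesh of order $t$, so fine that $s$ varies by less than $t/2$ on each cell.

In every grid interval of every coordinate, draw two nodes, uniformly from its first and last thirds, all independently. Let $I_k$ replace a function, on each interval of the $k$th coordinate, by its affine interpolant in $x_k$ at these nodes. The interpolation weights are at most three in absolute value, and the operators $I_k$ commute. For $|J|=d$, put
$$
T_J=\prod_{k\in J}(\mathrm{Id}-I_k).
$$
This is the remainder operator of blending interpolation (Gordon, 1971).

For $J'\ne J$ in $\mathcal J$, there is a $k\in J\setminus J'$, and $a_{J'}^\top g_{J'}$ is affine in $x_k$. Thus, $T_J$ annihilates this term, and
$$
T_J\Delta=a_J^\top T_Jg_J.
$$
The value $T_J\Delta(x)$ is a combination, with bounded weights, of the values of $\Delta$ at $3^d$ points $x^{(l)}$. These points arise by keeping each coordinate in $J$ or replacing it by one of its two nodes. Also, $|T_J\Delta|\lesssim t\le t^\gamma$, because $\Delta$ is Lipschitz. These two bounds together give
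$$
|a_J^\top T_Jg_J(x_J)|\lesssim\sum_l\min(|\Delta(x^{(l)})|,t^\gamma). \tag{A.8}
$$

Let $Q$ be a cell in the variables $x_J$, with centre $u_Q$, and put
$$
U_Q=\{x_{-J}:2t\le|s(u_Q,x_{-J})|\le3t\}.
$$
Then, $Q\times U_Q\subset\{3t/2<|s|<7t/2\}$. By Assumption 3.3(b) and the boundedness of $a_J$,
$$
\int_{U_Q}|a_J^\top v|\,dx_{-J}\gtrsim t|v|\quad\text{for every vector }v.
$$
If $x_J$ is uniform on $Q$, then each $x_J^{(l)}$ has density at most $3^d/|Q|$ on $Q$. Integrating (A.8) over $Q\times U_Q$ and averaging over the nodes, we obtain
$$
t\,E_{\rm nodes}\int_Q|T_Jg_J|\lesssim\int_{Q\times U_Q}\min(|\Delta|,t^\gamma).
$$
Summation over $Q$ and $J$ shows that some choice of nodes satisfies $\sum_J\int|T_Jg_J|\lesssim E(t)$. Fix this choice, and put $H_J=\|a_J\|_\infty|T_Jg_J|$.

It remains to approximate
$$
\Delta-\sum_{|J|=d}a_J^\top T_Jg_J=\sum_{|J|<d}a_J^\top g_J+\sum_{|J|=d}\ \sum_{\emptyset\ne K\subset J}(-1)^{|K|+1}a_J^\top\Big(\prod_{k\in K}I_k\Big)g_J.
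$$
A term of the first sum is within $ch^\beta$ of a patch function with $O(h^{1-d})$ cells.

A term of the second sum is already piecewise affine in each variable of $K$, on a grid of mesh of order $t$. Its coefficients have bounded Hölder norms in the variables $J\setminus K$. Taylor expansion in those variables, on a grid of mesh of order $h$, approximates it within $ch^\beta$. The number of cells is of order
$$
t^{-|K|}h^{-(d-|K|)}\le t^{-1}h^{1-d}.
$$
All degrees and coefficients are bounded. Taking $c$ small and applying (2.1) gives the required $g$. $\square$
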